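# Sampling Noise as an Optimal Transport Relaxation, with Application to Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the loss landscape of a Wasserstein GAN whose critic ranges over all 1-Lipschitz functions. Let $\mu_n$ be the empirical measure of $n$ samples from a positive $\beta$-Hölder density $\mu$ on the $d$-dimensional torus, where $d\ge10$ and $\beta$ is below an explicit threshold that tends to 2 with $d$. Uniformly over such densities $\nu$, the excess loss $W_1(\mu_n,\nu)-W_1(\mu_n,\mu)$ is comparable to an optimal transport relaxation of $W_1(\mu,\nu)$, with a quadratic transport penalty of weight $n^{1/d}$. The remainder has the optimal order $n^{-(1+\beta)/d}$. As a consequence, stopping the generator within $\eta$ of the minimal loss gives a worst-case error of exact order $n^{-(2+\beta)/(2d)}+(\eta n^{-1/d})^{1/2}+\eta$. No logarithms are lost.

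## 1 Introduction

A Wasserstein GAN [3] fits a distribution $\nu$ from a model $\mathcal M$ by minimizing $W_1(\mu_n,\nu)$, where $\mu_n$ is the empirical measure of a sample from $\mu$. In dimension $d\ge3$, the loss at the true distribution is already of order
$$\ell=n^{-1/d}$$
by [10]. The triangle inequality locates $W_1(\mu_n,\nu)$ only to within $\ell$, so it cannot rank candidates that are closer than $\ell$ to $\mu$.

Mahdian, Blanchet and Glynn [13] proposed to relax a transport cost by minimizing it over a transport neighborhood of one marginal. For GANs their relaxation is $(W_1(\mu_n,\nu)-\delta)^+$, so generator updates cease once the loss reaches $\delta$. In their experiments this saved time without harming quality when $\delta$ was slightly above the minimal loss, while larger values were harmful. They also noted a formal link with Nesterov's smoothing [15] and left its study open.

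We show that sampling noise itself performs a relaxation of this kind. Define
$$\mathcal R_\ell(\mu,\nu)=\min_{\mu'}\Big\{W_1(\mu',\nu)+\frac1{2\ell}W_2^2(\mu,\mu')\Big\}.\tag{1}$$
Our main result is that
$$W_1(\mu_n,\nu)-W_1(\mu_n,\mu)\asymp\mathcal R_\ell(\mu,\nu)$$
simultaneously for all $\nu$ in a Hölder ball, up to a remainder of order $\ell^{1+\beta}$. The population loss has a conical minimum at $\mu$, and the noise rounds it into a quadratic well of width $\ell$. This determines how far above the minimal loss $\delta$ may be placed.

The slow convergence of $\mu_n$ has been used to argue that the Wasserstein loss does not generalize [4]. Schreuder, Brunel and Dalalyan [17] obtain the rate $n^{-1/d}$ for its minimizer from the triangle inequality, and leave open whether that step is tight. The minimax rate for $\beta$-smooth densities is $n^{-(1+\beta)/(d+2\beta)}$. It has been attained by smoothing the data [12, 16] or by restricting the critics [19], whereas we modify neither. The limit law in [5] for minimum Wasserstein estimators concerns dimension one. Inf-convolution is used in [7] to smooth GAN losses by design.

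For the squared cost, quadratic growth is present at the population level, and linearization is well developed [2, 6, 14]. For $W_1$ it has to come from the random geometry of the sample. We compare the critic with critics for translation-invariant costs, in the manner of stochastic homogenization. The variance bound combines Stampacchia's truncation [18] with the resampling strategy familiar from [11].

Section 2 states the landscape theorem, and Section 3 derives the statistical consequences. All proofs are in the appendices.

## 2 Problem Formulation, Main Result and Interpretation

We work on $\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. Fix $M\ge2$ and $0<\beta<2$. Let $\mathcal P_\beta$ be the set of probability measures whose density $\rho$ satisfies $\rho\ge1/M$ and $\|\rho\|_{C^\beta}\le M$. For $\beta=1$ we use the Lipschitz norm.

Let $h_\ell$ be the Huber function, equal to $t^2/(2\ell)$ for $0\le t\le\ell$ and to $t-\ell/2$ for $t\ge\ell$. Since
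$$\min_x\Big\{|x-y|+\frac{|w-x|^2}{2\ell}\Big\}=h_\ell(|w-y|),$$
the gluing lemma shows that $\mathcal R_\ell(\mu,\nu)$ is the optimal transport cost for $h_\ell(|w-y|)$. It is the Lagrangian relaxation in [13, Theorem 2], for a quadratic neighborhood cost and multiplier $1/(2\ell)$. Jensen's inequality and the definition give
$$h_\ell(W_1)\le\mathcal R_\ell\le\min\{W_1,\,W_2^2/(2\ell)\}.\tag{2}$$

Throughout the paper we assume
$$d\ge10,\qquad 0<\beta<\beta_d:=\min\Big\{\frac{d-3}{10},\ \frac{2(d-3)}{d+7}\Big\}.\tag{3}$$
The letter $C$ denotes constants that depend only on $d,\beta,M$.

**Theorem 1.** *For each $\mu\in\mathcal P_\beta$ and each $n$, there is a random variable $Z_n\ge0$ with $\mathbb EZ_n\le C\ell^{1+\beta}$ such that, almost surely, every $\nu\in\mathcal P_\beta$ satisfies*
$$C^{-1}\mathcal R_\ell(\mu,\nu)-Z_n\ \le\ W_1(\mu_n,\nu)-W_1(\mu_n,\mu)\ \le\ C\,\mathcal R_\ell(\mu,\nu)+Z_n.$$

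Within $\mathcal P_\beta$, a Wasserstein ball around the data therefore lies between two sublevel sets of $\mathcal R_\ell(\mu,\cdot)$, which are centered at the truth. Their size depends on the amount by which the radius exceeds $W_1(\mu_n,\mu)$.

**Remark 1.** Condition (3) covers Lipschitz densities for $d\ge14$, and any fixed $\beta<2$ for large $d$. We do not claim that it is necessary. The theorem concerns the exact loss. Minibatch and network approximation errors are not treated.

## 3 The Statistics of the Relaxed Wasserstein GAN

Let $\mathcal M\subset\mathcal P_\beta$ be closed and nonempty. Put $\delta_*=\min_{\nu\in\mathcal M}W_1(\mu_n,\nu)$ and $\delta=\delta_*+\eta$, where $\eta\ge0$. The minimizers of the relaxed loss are the $\hat\nu\in\mathcal M$ with $W_1(\mu_n,\hat\nu)\le\delta$. Write
$$\operatorname{Err}(\mathcal M,\mu,\eta)=\mathbb E\max_{\hat\nu}W_1(\mu,\hat\nu),$$
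where the maximum is over these minimizers.

**Theorem 2.** *For $\mu\in\mathcal P_\beta$, every minimizer satisfies*
$$\mathcal R_\ell(\mu,\hat\nu)\le C\Big(\min_{\nu\in\mathcal M}\mathcal R_\ell(\mu,\nu)+\eta+Z_n\Big).$$
*In particular,*
$$\operatorname{Err}(\mathcal M,\mu,\eta)\le C\Big(\min_{\nu\in\mathcal M}W_2(\mu,\nu)+\ell^{1+\beta/2}+\sqrt{\ell\eta}+\eta\Big).$$

**Theorem 3.** *Let $\mu$ be uniform, $n\ge C$ and $0\le\eta\le1$. There is a closed model $\mathcal M\ni\mu$, depending on $n$ and $\eta$ but not on the data, such that*
$$\operatorname{Err}(\mathcal M,\mu,\eta)\ge C^{-1}\big(\ell^{1+\beta/2}+\sqrt{\ell\eta}+\eta\big).$$
*Moreover, any $Z_n$ for which Theorem 1 holds at this $\mu$ has $\mathbb EZ_n\ge C^{-1}\ell^{1+\beta}$.*

**Remark 2.** For a model containing $\mu$, the minimal loss $\delta_*$ has order $\ell$. So the relaxation preserves the worst-case rate exactly when $\delta$ exceeds $\delta_*$ by a relative amount $O(n^{-\beta/d})$. A fixed relative excess gives only the rate $n^{-1/d}$ of the sample itself. This makes the empirical rule of [13] quantitative.

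**Remark 3.** At $\eta=0$, the worst-case rate over submodels is $n^{-(2+\beta)/(2d)}$. It is polynomially faster than $n^{-1/d}$ and polynomially slower than the minimax rate.

## A Proof of Theorem 1

### A.1 Scales and coordinates

We may assume that $n$ is large. Put $N=n^{1/d}$. By (3), the inequalities
$$b\Big(1-\frac{5\gamma}{s-1}\Big)>\frac\gamma2,\qquad b-\frac{2(1+b)\gamma}{s-1}>\frac\gamma2,\qquad s>\frac{23}3,\qquad 1+b>\beta$$
hold at $(\gamma,b,s)=(\beta,\beta\wedge1,d-2)$. Fix $\gamma>\beta$, $0<b<\beta\wedge1$ and $s<d-2$ at which they still hold. Set
$$\varepsilon=N^{-\gamma/2},\qquad r=N^{\gamma/(s-1)},\qquad S=r^2,\qquad L=r^5.$$
Then
$$r^{1-s}=\varepsilon^2,\qquad (L\log^2N/N)^b\le\varepsilon,\qquad S(S/N)^b\le\varepsilon.\tag{4}$$
Fix $\tau\in(0,1)$ such that $\varepsilon^{2\tau-2}\le\min\{r^{1/2},N^{\gamma-\beta}\}$. In particular, $\varepsilon^{2\tau}\le N^{-\beta}$.

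We use Caffarelli's regularity theorem on the torus [8, 9]; see also [14]. It provides a diffeomorphism $\Psi$ that pushes the uniform measure to $\mu$, with $\|D\Psi\|_{C^b}+\|(D\Psi)^{-1}\|_\infty\le C$.

Pull back by $\Psi$, dilate by $N$, and keep the name $\Psi$ for the dilated map. The space becomes $\mathbb T=\mathbb R^d/N\mathbb Z^d$, of volume $n$. The data become independent uniform *sites* $U_1,\dots,U_n$, and the cost becomes $c(x,y)=|\Psi x-\Psi y|$. Each $\nu\in\mathcal P_\beta$ becomes a density $q$ of total mass $n$, with $1/C\le q\le C$ and
$$|q(x)-q(y)|+|D\Psi(x)-D\Psi(y)|\le C(|x-y|/N)^b,\qquad \|q-q_R\|_\infty\le C(R/N)^\beta.\tag{5}$$
Here $u_R=u*\zeta_R$, where $\zeta_R$ is a fixed smooth even probability kernel scaled to the ball of radius $R$.

Let $\Pi(q)$ be the set of couplings of $\sum_i\delta_{U_i}$, in the variable $x$, with $q(y)dy$. Put
$$\Delta(q)=\min_{\pi\in\Pi(q)}\int c\,d\pi-\min_{\pi\in\Pi(1)}\int c\,d\pi.$$
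Let $h=h_1$, and let $\mathcal R(q)$ be the transport cost from $1$ to $q$ for $h(|y-y'|)$. The symbol $\mathcal Z$ denotes nonnegative random variables that do not depend on $q$ or $\pi$ and have mean at most $CnN^{-\beta}$. After division by $nN$, Theorem 1 follows from
$$\mathcal R(q)/C-\mathcal Z\le\Delta(q)\le C\mathcal R(q)+\mathcal Z.\tag{6}$$

We freely use that $h$ is convex and 1-Lipschitz, that $h(2t)\le4h(t)$, and that $\varepsilon t\le\lambda h(t)+\varepsilon^2/(2\lambda)$ for $\lambda\ge\varepsilon$.

### A.2 Critics and auxiliary results

For $z\in\mathbb T$, define the translation-invariant cost
$$c_z(x,y)=\min_{k\in N\mathbb Z^d}|D\Psi(z)(x-y+k)|.$$
In the coordinates given by $\Psi$ or by $D\Psi(z)$, respectively, $c$ or $c_z$ is the distance on a flat torus. We call these *flat coordinates*. They change lengths and volumes by bounded factors.

For either cost, a *critic* is a mean-zero 1-Lipschitz function $f$ maximizing $\sum_if(U_i)-\int f$. Writing $c$ for the cost in question, we have
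$$f(y)=\max_i\{f(U_i)-c(U_i,y)\}.$$
Ties occur on a null set. By duality, the *cell* $V_i$ on which $i$ attains the maximum has volume one. In flat coordinates it lifts to a set that is star-shaped about $U_i$, on which $-\nabla f$ is the radial unit vector.

**Lemma 1.** *For $0\le F\le C$ and any $\tau\in(0,1)$, with segments taken in flat coordinates,*
$$\int_{V_i}F\le C_\tau\Big(\int_{V_i}\Big[\int_{[U_i,y]}F^2\Big]dy\Big)^{\tau/2}.$$
*In particular, every 1-Lipschitz $u$ satisfies*
$$\int_{V_i}|\nabla(u-f)|\le C_\tau\Big(\int_{V_i}[c(U_i,y)-u(U_i)+u(y)]\,dy\Big)^{\tau/2}.\tag{7}$$

The integrals on the right of (7) add up to the suboptimality of $u$. Hence the critic is unique, and so depends measurably on the sites and on $z$.

Denote the critic, the map from points to sites, and the optimal plan by $g,T,\pi^g$ for $c$, and by $f^z,T^z,\pi^z$ for $c_z$. Put $\bar g=\mathbb Eg$. The field $f^z$ is stationary, so $\mathbb Ef^z=0$. Define the nonnegative gaps
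$$G(x,y)=c(x,y)-g(x)+g(y),\qquad G_z(x,y)=c_z(x,y)-f^z(x)+f^z(y).$$

**Lemma 2.** *Let $f$ be $g$ or $f^z$. Moving one site changes $f$ by at most $C_p$ in $L^p$, for $d/(d-2)<p\le\infty$. Consequently, $\mathbb E\|f-\mathbb Ef\|_2^2\le Cn$. If $\Phi:\mathbb R\to\mathbb R$ is 1-Lipschitz, $\|\psi\|_1\le C$ and $\|\psi\|_\infty\le CR^{-d}$, then*
$$\frac1n\int\operatorname{Var}\big[(\Phi(f-\mathbb Ef)*\psi)(y)\big]dy\le CR^{2-s}.\tag{8}$$
*For $f=f^z$, the integrand does not depend on $y$.*

Choose constants $a,\theta\in(0,1)$ such that $c,c_z\ge2a|x-y|$ and $\theta G_z\le a|x-y|/2$. Put $a_0=a\theta/20$, and define the $a_0$-Lipschitz functions
$$\Lambda[u](y)=1+\sup_x\{|u(x)|-a_0|x-y|\},\qquad \Lambda_z=\max\{\Lambda[f^z],\Lambda[g-\bar g]\}.$$
For $k\in\{c,c_z\}$ and $\Lambda\in\{\Lambda[f^z],\Lambda_z\}$, the definitions give
$$k(x,y)-f^z(x)+f^z(y)\ge a|x-y|-2\min\{\Lambda(x),\Lambda(y)\}.\tag{9}$$
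Thus on the cell $V_i^z$ of $f^z$ we have $|y-U_i|\le2\Lambda(U_i)/a$ and $1/2\le\Lambda(y)/\Lambda(U_i)\le2$.

Let $D_i=\min\{1,\min_{j\ne i}|U_i-U_j|\}$.

**Lemma 3.** *Put $\Lambda=\Lambda[f^z](U_i)$ and $K=\Lambda^{29/9}$.*

*(a) For $0<\lambda\le a/2$,*
$$\int_{V_i^z}\max_j\{\lambda|U_j-U_i|-G_z(U_j,y)\}\,dy\le C\lambda^2(\Lambda^{10/3}+1/D_i).$$

*(b) For $0<t\le D_i^2/(CK)$, each of the following sets has volume at most $CtK/D_i^2$:*
$$\{y\in V_i^z:\min_{j\ne i}G_z(U_j,y)\le t\},\qquad\{y\notin V_i^z:G_z(U_i,y)\le t\}.$$

Let $\chi_z(y)$ be proportional to $e^{-|y-z|/L}$, with integral one in each variable. It changes by a bounded factor over distances $O(L)$. Call site $i$, and its cell $V_i^z$, *good for $z$* if
$$\Lambda_z(U_i)\le r,\qquad D_i\ge1/r,\qquad |U_i-z|\le L\log^2N,$$
and *bad* otherwise. Call a pair $(x,y)$ *long* if $|x-y|>8r/a$, and *short* otherwise. For $\pi\in\Pi(q)$, put
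$$\mathcal G(\pi)=\int dz\int\chi_z(y)G_z\,d\pi,\qquad m_z^\pi(y_0)=S^{-d}\int_{y\in B(y_0,2S)}|x-T^zy|\,d\pi.$$

**Lemma 4.** *We have $\mathbb E\int dz\sum_i\chi_z(U_i)\Lambda_z(U_i)\le Cn$. There is a random variable $\mathcal T\ge n\varepsilon^2$ with $\mathbb E\mathcal T\le Cn\varepsilon^2$ such that, for all $q$ and $\pi\in\Pi(q)$,*
$$\int dz\Big[\int_{\text{bad cells}}\chi_z\Lambda_z+\sum_{i\text{ bad}}\chi_z(U_i)\Lambda_z(U_i)\Big]\le\mathcal T,\tag{10}$$
$$\int_{\text{long}}|x-y|\,d\pi\le\frac2a\mathcal G(\pi)+C\mathcal T,\tag{11}$$
$$\int dz\int\chi_z\,h(m_z^\pi)\le C(\mathcal G(\pi)+\mathcal T).\tag{12}$$

**Lemma 5.** *Let $F=\int\chi_zf^z\,dz$. For $u=F$ and for $u=g-\bar g$, we have $\sup_q|\int u(q-1)|\le\mathcal Z$.*

**Proposition 1.** *For all $q$ and $\pi\in\Pi(q)$,*
$$\frac\theta2\mathcal G(\pi)\le\int c\,d(\pi-\pi^g)+C\varepsilon r\|q-1\|_1+\mathcal Z.\tag{13}$$
*Moreover,*
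$$\int\big(\operatorname{avg}_{B(y,r)}|\nabla\bar g|\big)^2dy\le Cn\varepsilon^{2\tau}.\tag{14}$$

The proposition is proved in Appendix C and the lemmas in Appendix D. We also need the vector field
$$j_1(y)=\int\zeta_S(v)\,v\int_0^1\big(q(y)-q(y-tv)\big)\,dt\,dv.$$
It satisfies $-\operatorname{div}j_1=q-q_S$, and $|j_1|\le C\varepsilon$ by (4) and (5).

### A.3 The lower bound in (6)

Let $\pi\in\Pi(q)$ be optimal. For every smooth $\varphi$,
$$\int\varphi(q-1)=\int(\varphi(y)-\varphi(Ty))(q-1)\,dy+\int(\varphi(Ty)-\varphi(x))\,d\pi.$$
Let $\omega$ be the superposition of length measure on the segments $[y,Ty]$, weighted by $|q-1|dy$, and on the segments $[Ty,x]$, weighted by $\pi$. The identity gives a vector measure $j_0$ with $|j_0|\le\omega$ and $-\operatorname{div}j_0=q-1$.

Put $\bar\omega(y)=S^{-d}\omega(B(y,S))$, $I=\int h(\bar\omega)$ and $j=j_0*\zeta_S+j_1$. Then $-\operatorname{div}j=q-1$ and $|j|\le C(\bar\omega+\varepsilon)$. Since $q_S-1=-\operatorname{div}(j_0*\zeta_S)$ and $|q-q_S|\le C\varepsilon/S$, we also have
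$$r|q-1|\le C(\bar\omega+\varepsilon)/r.\tag{15}$$

The densities $\rho_t=1+t(q-1)\ge1/C$ solve the continuity equation with bounded velocity $j/\rho_t$. By the superposition principle [1, Theorem 8.2.1], they are the time marginals of a measure on its integral curves. Jensen's inequality along those curves gives
$$\mathcal R(q)\le\int_0^1\!\!\int h(|j|/\rho_t)\rho_t\le C(I+n\varepsilon^2).\tag{16}$$

By (11), the segments generated by a long pair $(Ty,y)$ or $(x,y)$ have total mass at most $C(\mathcal G(\pi)+\mathcal G(\pi^g)+\mathcal T)$. They add at most a constant multiple of this to $I$. The remaining segments lie within distance $S$ of $y$. For every $z$, their contribution to $\bar\omega(y_0)$ is at most
$$C\operatorname{avg}_{B(y_0,2S)}(r|q-1|)+m_z^\pi(y_0)+Cm_z^{\pi^g}(y_0).$$
Apply $h$, multiply by $\chi_z(y_0)$ and integrate. By (12) and (15),
$$I\le C\big(\mathcal G(\pi)+\mathcal G(\pi^g)+\mathcal T\big)+CI/r.$$

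Inequality (15) also gives $\varepsilon r\|q-1\|_1\le C(I+n\varepsilon^2)/r$. Applying (13) to $\pi$ and to $\pi^g$, and absorbing the terms $CI/r$, we obtain $I/C\le\Delta(q)+\mathcal Z$. With (16), this proves the lower bound.

### A.4 The upper bound in (6)

Let $g'$ be a 1-Lipschitz function for $c$ that maximizes $\sum_ig'(U_i)-\int g'q$. Put $w=g-g'$ and $\sigma(y)=c(Ty,y)-g'(Ty)+g'(y)\ge0$. Then
$$\Delta(q)=-\int\sigma+\int w(q-1)-\int g(q-1).\tag{17}$$

Let $k(y)=1/|y-Ty|$. Combine the Lipschitz bound $g'(y+v)\ge g'(Ty)-c(Ty,y+v)$ with the Euclidean inequality $|p+e|\le|p|+p\cdot e/|p|+|e|^2/(2|p|)$ and (5). For $|v|\le1$ and almost every $y$, this gives
$$\nabla g(y)\cdot v\le g'(y+v)-g'(y)+\sigma(y)+Ck(y)|v|^2+C\varepsilon|v|.\tag{18}$$

We have $k_S(y)\le1+CS^{-d}\#\{i:|U_i-y|\le2S\}$. By Chernoff's bound and a union bound, $k_S\le C$ everywhere, except on an event whose probability is smaller than any power of $1/N$. Since $\Delta(q)\le CnN$, that event can be absorbed in $\mathcal Z$.

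Outside it, convolve (18) with $\zeta_S$, use $|D^2g'_S|\le C$, and then take $v=\nabla w_S(y)/C$. This gives
$$|\nabla w_S|^2\le C(\sigma_S+\varepsilon^2).\tag{19}$$

Let $u$ be $C$-Lipschitz. Integrate $u_S(y')-u_S(y)$ against an optimal coupling for $\mathcal R(q)$, treating $|y-y'|\le1$ and $|y-y'|>1$ separately. Using $j_1$ for the term $q-q_S$, we get, for $0<\lambda\le1$,
$$\Big|\int u(q-1)\Big|\le\frac C\lambda\mathcal R(q)+\lambda\int\sup_{B(y,1)}|\nabla u_S|^2dy+C\varepsilon\|\nabla u\|_1.\tag{20}$$

For $u=w$, the middle integral is at most $C(\int\sigma+n\varepsilon^2)$ by (19). By (7) and the inequalities of Hölder and Young,
$$C\varepsilon\|\nabla w\|_1\le C\varepsilon n^{1-\tau/2}\Big(\int\sigma\Big)^{\tau/2}\le\frac12\int\sigma+Cn\varepsilon^{2\tau}.$$
A small constant $\lambda$ therefore gives $\int w(q-1)\le\int\sigma+C\mathcal R(q)+\mathcal Z$.

For $u=\bar g$, (14) and (20) give $|\int\bar g(q-1)|\le C\mathcal R(q)+\mathcal Z$. Lemma 5 handles $g-\bar g$. Substitution in (17) proves (6). ∎

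## B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For every $\nu\in\mathcal M$ we have $W_1(\mu_n,\hat\nu)\le W_1(\mu_n,\nu)+\eta$. Apply the lower bound of Theorem 1 to $\hat\nu$ and the upper bound to $\nu$ to obtain the first assertion. By (2),
$$W_1\le\sqrt{2\ell\mathcal R_\ell}+2\mathcal R_\ell\le3W_2.$$
Taking expectations gives the second assertion. ∎

**Proof of Theorem 3.** Use the dilated coordinates with $\Psi$ the identity. Call $i$ isolated if $D_i=1$. The expected number of isolated sites is at least $n/C$. Hence, after enlarging $C$, there are at least $n/C$ of them with probability at least $1/C$. We work on this event.

Each cell has volume one, so $\int_{V_i}|y-U_i|dy\ge1/C$. Replace each isolated site's cell by a unit mass at that site, and convolve the resulting measure with $\zeta_R$ for a small constant $R$. We obtain a density $\tilde q$ with $\Delta(\tilde q)\le-n/C$. Since isolated sites are separated, $\tilde q$ and its first two derivatives are bounded by $C$.

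The density $1+C^{-1}N^{-\beta}(\tilde q-1)$ therefore corresponds to some $\nu_1\in\mathcal P_\beta$. By convexity,
$$W_1(\mu_n,\nu_1)\le W_1(\mu_n,\mu)-\ell^{1+\beta}/C.$$
This proves the assertion about $Z_n$.

Put $\xi=\ell^{1+\beta}+\eta$ and $\alpha=(\sqrt{\ell\xi}+\xi)/C$. Let $\nu_2^\pm\in\mathcal P_\beta$ have densities $1\pm\alpha\cos2\pi x_1$. Monotone rearrangement in $x_1$ gives $W_2(\mu,\nu_2^\pm)\le C\alpha$, so $\mathcal R_\ell(\mu,\nu_2^\pm)\le C\xi$ by (2). Testing against the cosine gives $W_1(\nu_2^+,\nu_2^-)\ge\alpha/C$.

By Markov's inequality, we may also assume $Z_n\le C\ell^{1+\beta}$ while keeping probability at least $1/C$. For a small constant $t>0$, Theorem 1 and convexity show that both measures $\nu^\pm=(1-t)\nu_1+t\nu_2^\pm$ satisfy
$$W_1(\mu_n,\nu^\pm)<W_1(\mu_n,\mu)+\eta.$$
One of them is at distance at least $\alpha'=t\alpha/C$ from $\mu$.

Take $\mathcal M=\{\mu\}\cup\{\nu\in\mathcal P_\beta:W_1(\mu,\nu)\ge\alpha'\}$. If $\mu$ attains $\delta_*$, the measure just found minimizes the relaxed loss. Otherwise, any measure attaining $\delta_*$ is at distance at least $\alpha'$ from $\mu$. ∎

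## C Proof of Proposition 1

Write $u^z=g-f^z$, $e_z=c-c_z$ and $\phi=\bar g_r$. Define
$$\Theta_z(x,y)=(\chi_z(y)-\chi_z(x))\Big(u^z(x)-\frac{\phi(x)+\phi(y)}2\Big),$$
$$\mathcal A(\pi)=\int dz\int\chi_z(y)e_z\,d(\pi-\pi^z),\qquad\mathcal B(\pi)=\int dz\int\Theta_z\,d(\pi-\pi^z),$$
$$\mathcal J=\mathcal G+\mathcal A-\mathcal B,\qquad\mathcal D=\int dz\int\chi_z(y)G\,d\pi^z\ge0.$$
For quantities $t_i$ that may depend on $z$, abbreviate $\langle t_i\rangle=\int dz\sum_{i\text{ good}}\chi_z(U_i)t_i$. By (4) and (5), $|D\Psi-D\Psi(z)|\le C\varepsilon$ within distance $2L$ of a good site.

**Step 1: two identities.** After integration in $z$, the integrand against $\pi$ in $\mathcal J(\pi)$ is $c(x,y)-F(x)+F(y)$. Hence
$$\mathcal J(\pi)-\mathcal J(\pi^g)=\int c\,d(\pi-\pi^g)+\int F(q-1).\tag{21}$$

Since $g-F=\int\chi_zu^zdz$, and $\pi^g$ and $\pi^z$ have the same marginals,
$$\int(c-F(x)+F(y))\,d\pi^g=\int dz\int[\chi_z(x)u^z(x)-\chi_z(y)u^z(y)]\,d\pi^z.$$
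On the support of $\pi^z$ we have $e_z=G+u^z(x)-u^z(y)$. It follows that
$$\mathcal J(\pi^g)+\mathcal D=-\frac12\int dz\int(\chi_z(y)-\chi_z(x))(\phi(x)+\phi(y))\,d\pi^z.$$
The measure $\mathbb E\pi^z$ is invariant under translations and under $(x,y)\mapsto(-x,-y)$, so it is symmetric in $x$ and $y$. The last integrand is deterministic and antisymmetric. Thus
$$\mathbb E\mathcal J(\pi^g)=-\mathbb E\mathcal D.\tag{22}$$

**Step 2: the change of cost.** We can write
$$\mathcal G+\mathcal A=\int dz\int\chi_z(y)\big[G_z+e_z(x,y)-e_z(T^zy,y)\big]d\pi+\int dz\int\chi_z\,e_z(T^zy,y)(q-1).$$
We have $|e_z(T^zy,y)|\le C\varepsilon r$ on good cells and $|e_z(T^zy,y)|\le C\Lambda_z(y)$ on bad cells. The bracket is bounded below as follows.

- If $y$ is in a good cell and $|x-y|\le L$, it is at least $G_z-C\varepsilon|x-T^zy|$, because $|\nabla_xe_z|\le C\varepsilon$ on $B(y,L)$.
- If $y$ is in a good cell and $|x-y|>L$, it is at least $a|x-y|-Cr\ge\theta G_z$, by (9).
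- If $y$ is in a bad cell, it is at least $\theta G_z-C\Lambda_z(y)$, by (9).

The integral of $\chi_z(y)|x-T^zy|$ against $d\pi\,dz$ is at most $C\int dz\int\chi_zm_z^\pi$. So (10) and (12) yield
$$\mathcal G+\mathcal A\ge\tfrac34\theta\mathcal G-C\varepsilon r\|q-1\|_1-C\mathcal T.\tag{23}$$

**Step 3: the cutoff term.** We use
$$|\chi_z(y)-\chi_z(x)|\le\min\{1,|x-y|/L\}(\chi_z(x)+\chi_z(y)).$$

For long pairs under $\pi$, integrate first in $z$. Only the term $-(\chi_z(y)-\chi_z(x))f^z(x)$ of $\Theta_z$ survives. Bound $|f^z(x)|$ by $\Lambda_z(x)$ next to the weight $\chi_z(x)$, and by $\Lambda_z(y)+a_0|x-y|$ next to $\chi_z(y)$. By (10) and (11), the contribution is at most
$$(a_0+3r/L)\int_{\text{long}}|x-y|\,d\pi+C\mathcal T\le\tfrac18\theta\mathcal G+C\mathcal T.$$

A long pair under $\pi^z$ belongs to a bad cell, and there $|\Theta_z|\le C(\chi_z\Lambda_z)(x)+C(\chi_z\Lambda_z)(y)$. A short pair with a bad site satisfies $|\Theta_z|\le C(\chi_z\Lambda_z)(x)$, since $r^2\le L$. These two types contribute at most $C\mathcal T$.

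For a good site, put
$$H_i=\sup_{|y-U_i|\le8r/a}|u^z(U_i)-\phi(y)|,\qquad\xi_i=\|p_i-1_{V_i^z}\|_1,$$
where $p_i$ is the density of $\pi(\{U_i\}\times\cdot)$. The remaining part of $\mathcal B$ is at most $C(r/L)\langle H_i\xi_i\rangle$.

To bound $\xi_i$, let
$$\alpha_i=\pi(x\ne U_i,\,y\in V_i^z)+\pi(x=U_i,\,y\notin V_i^z).$$
Mass balance gives $|\int_{V_i^z}(q-1)|\le\alpha_i$. Since $q$ oscillates by at most $C\varepsilon$ on the cell, $\xi_i\le2\alpha_i+C\varepsilon$.

Let $E_i$ be the integral of $G_z\,d\pi$ over the pairs with $y\in V_i^z$ and the short pairs with $x=U_i$. Let $l_i\le1$ be the mass of the long pairs with $x=U_i$. Lemma 3(b) gives
$$\alpha_i\le Cr^{47/9}t+E_i/t+l_i.$$
This holds for every $t>0$, because it is trivial when $t\ge r^{-47/9}/C$. Optimizing in $t$, squaring, and using (11), we find $\langle\xi_i^2\rangle\le Cr^{47/9}(\mathcal G+\mathcal T)$.

Together with (23) and Young's inequality, this proves
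$$\mathcal J(\pi)\ge\tfrac12\theta\mathcal G(\pi)-C\varepsilon r\|q-1\|_1-\mathcal E,\qquad\mathcal E=C\mathcal T+Cr^{-25/9}\langle H_i^2\rangle.\tag{24}$$
The variable $\mathcal E$ depends on neither $q$ nor $\pi$.

**Step 4: control of $H_i$.** Write $u=u^z$ and $\varrho=|\nabla u|\le C$. For a good site and $y\in V_i^z$, put $v=y-U_i$ and $A_t=D\Psi(U_i+tv)$. The directions of the vectors $A_tv$ differ by $O(\varepsilon)$, so
$$c(U_i,y)\ge\int_0^1|A_tv|\,dt-C\varepsilon^2|v|.$$
Along the segment $|A_t^{-\top}\nabla g|\le1$, and hence
$$|A_tv|+\nabla g\cdot v\ge\tfrac12|A_tv|\,\Big|A_t^{-\top}\nabla g+\frac{A_tv}{|A_tv|}\Big|^2.$$
Also $\nabla f^z=-A_t^\top A_tv/|A_tv|+O(\varepsilon)$ there. Therefore
$$\int_{[U_i,y]}\varrho^2\le C\big(G(U_i,y)+\varepsilon^2|v|\big).$$

By Lemma 1 and $\Lambda_z\ge1$, the numbers $b_i=\int_{V_i^z}\varrho$ satisfy
$$b_i^2\le C\varepsilon^{2\tau-2}\Big(\int_{V_i^z}G(U_i,y)\,dy+\varepsilon^2\Lambda_z(U_i)\Big).$$
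For $\mathcal S=\langle b_i^2\rangle+\mathcal D+\mathcal T$, Lemma 4 now gives
$$\mathbb E\mathcal S\le C\varepsilon^{2\tau-2}(\mathbb E\mathcal D+n\varepsilon^2).\tag{25}$$

Tile $\mathbb T$ by cubes $Q$ of side between $r$ and $2r$. On $Q$, let $\bar\varrho$ be the average of $\varrho$ over the concentric cube of side $Cr$, with $C$ large. At most $Cr^d$ good cells meet that cube, since they have unit volume and diameter $O(r)$. Cauchy–Schwarz and (10) give
$$\int dz\int\chi_z\bar\varrho^2\le C\mathcal S.\tag{26}$$

On $Q$, let $w$ be $u$ minus its median on $Q$. Then $|w|\le Cr$, and the $L^1$ Poincaré inequality applied to $w|w|$ gives
$$\int_Qw^2\le Cr\int_Q|w|\varrho.$$
Put $w_i=u(U_i)-u_r(U_i)$. On a good cell, $u(y)-u(U_i)=(G-e_z)(U_i,y)$. Poincaré's inequality on the enlarged cube thus gives
$$|w(y)-w_i|\le G(U_i,y)+Cr(\varepsilon+\bar\varrho(y)),\qquad G(U_i,y)\le Cr.$$

Let $X=\int dz\int\chi_zw^2$. Combining the last two displays with (10) and (26), we obtain
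$$X\le Cr\langle|w_i|b_i\rangle+Cr^2\mathcal S,\qquad\langle w_i^2\rangle\le CX+Cr^2\mathcal S.$$
Young's inequality yields $\langle w_i^2\rangle\le Cr^2\mathcal S$.

Since $\phi=\mathbb Eu_r$, every $y$ in a good cell $V_i^z$ satisfies
$$H_i\le|w_i|+|u_r-\mathbb Eu_r|(y)+Cr(\bar\varrho+\mathbb E\bar\varrho)(y).$$
Square this and integrate over the cell. By (8) and (26),
$$\mathbb E\langle H_i^2\rangle\le Cr^2\mathbb E\mathcal S+Cnr^{2-s}\le Cr^2\mathbb E\mathcal S.\tag{27}$$

**Step 5: conclusion.** Since $r^{-7/9}\varepsilon^{2\tau-2}\to0$, (25) and (27) give
$$\mathbb E\mathcal E\le\tfrac12\mathbb E\mathcal D+Cn\varepsilon^2.$$
Inequality (24) with $\pi=\pi^g$ shows that $\mathcal J(\pi^g)+\mathcal E\ge0$. By (22), $\mathbb E\mathcal D\le\mathbb E\mathcal E$, so both means are at most $Cn\varepsilon^2$.

The nonnegative variable $\mathcal J(\pi^g)+\mathcal E$ therefore also has mean at most $Cn\varepsilon^2$. Now (13) follows from (21), (24) and Lemma 5. Finally, $\nabla\bar g=\mathbb E\nabla u^z$ for every $z$, so (14) follows from (25) and (26). ∎

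## D Proofs of Lemmas 1–5

**Proof of Lemma 1.** Work in flat polar coordinates $y=t\vartheta$ about $U_i$. Let $R(\vartheta)$ be the radial function of the cell, so that $\int R^d\,d\vartheta\le C$. By Fubini's theorem, the double integral in the statement equals $\int_{V_i}\sigma F^2$, where
$$\sigma(t\vartheta)=\frac{R^d-t^d}{d\,t^{d-1}}\ge R-t.$$
For $\alpha=\tau/(2-\tau)<1$, we have $\int_{V_i}\sigma^{-\alpha}\le C_\tau\int R^{d-\alpha}d\vartheta\le C_\tau$. Hölder's inequality gives
$$\int_{V_i}F\le C\int_{V_i}F^\tau\le C\Big(\int_{V_i}\sigma F^2\Big)^{\tau/2}\Big(\int_{V_i}\sigma^{-\alpha}\Big)^{1-\tau/2}.$$
For (7), note that the bracket is the integral along $[U_i,y]$ of $1-\nabla u\cdot\nabla f$, which is at least $\frac12|\nabla u-\nabla f|^2$. ∎

**Proof of Lemma 2.** Let $f'$ be the critic for sites $U_i'$ that differ from the $U_i$ at one index. Add a constant to $f'$ so that $w=f'-f$ has median zero. For $t>0$, put
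$$V(t)=|\{w>t\}|,\qquad u=\min\{(w-t)^+,t\}.$$

Both $f+u$ and $f'-u$ are medians of three 1-Lipschitz functions, and so are 1-Lipschitz. Optimality of $f$ gives $\sum_iu(U_i)\le\int u$. Hence the suboptimality of $f'-u$ for the new sites is $\sum_iu(U_i')-\int u\le t$.

We have $w\le w(U_i')$ on the new cell $V_i'$, and $w\ge w(U_i)$ on the old cell $V_i$. So $\{w>t\}$ is covered by at most $V(t)+1$ new cells. Apply (7) on those cells, and then the $L^1$ Sobolev inequality to $u$, which has median zero. For any $\tau'\in(0,1)$, this gives
$$tV(2t)^{1-1/d}\le C\|\nabla u\|_1\le C_{\tau'}(V(t)+1)^{1-\tau'/2}t^{\tau'/2}.$$

Put $\kappa=\frac d{d-1}(1-\tau'/2)$ and $\alpha=\kappa/(1-\kappa)$. For $\tau'$ near 1 we have $\kappa<1$, and $\alpha\downarrow d/(d-2)$ as $\tau'\uparrow1$. The finite number $Q=\sup_{0<t\le2}t^\alpha V(t)$ satisfies $Q\le C_{\tau'}(Q+1)^\kappa$, so $Q\le C_{\tau'}$.

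Since $V(1)\le C$ and $w$ is Lipschitz, we also have $w\le C$. The same argument applies to $-w$. Thus $\|w\|_p\le C_p$ for $p>d/(d-2)$. Passing from median zero to mean zero at most doubles this norm.

Choose $p\in(d/(d-2),2)$ with $2d(1/p-1/2)=s-2$. By Young's convolution inequality, resampling one site changes $\Phi(f-\mathbb Ef)*\psi$ by at most $CR^{1-s/2}$ in $L^2$. The Efron–Stein inequality, integrated in $y$, proves (8). Without the convolution, and with $p=2$, it gives the other variance bound. ∎

**Proof of Lemma 3.** Lift to flat coordinates on $\mathbb R^d$, regard all lifts as distinct sites, and take $U_i=0$ and $f=f^z$. By (9), only sites $v$ with $D_i/C\le|v|\le C\Lambda$ matter. Their cells, and the cell of $0$, lie in $B(0,C\Lambda)$.

Put $\varsigma=|v|-|f(v)-f(0)|$. If $f(0)\ge f(v)$, every $y$ in the cell of $v$ satisfies
$$v\cdot y/|y|\ge|y|-|y-v|\ge|v|-\varsigma.$$
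That cell therefore lies in a truncated cone of volume at most $C\Lambda^d(\varsigma/|v|)^{(d-1)/2}$. Since the cell has volume at least $1/C$,
$$\varsigma\ge|v|\Lambda^{-2d/(d-1)}/C.$$
If $f(0)<f(v)$, the same bound follows by exchanging the two sites.

Let $\Gamma_v(y)=f(v)-|y-v|-f(0)+|y|$. A direct computation gives
$$y\cdot\nabla\Gamma_v(y)=\frac{|v|^2-(|y|-|y-v|)^2}{2|y-v|}\ge0.$$
Where $|\Gamma_v|\le\varsigma/2$, the numerator is at least $|v|\varsigma/2$. Note that $1+2d/(d-1)\le29/9$. So, with $\omega_v=|v|^2/(CK)$, we have $y\cdot\nabla\Gamma_v\ge\omega_v$ whenever $|\Gamma_v|\le\omega_v$ and $|y|\le C\Lambda$.

Let $R(\vartheta)$ be the radial function of the cell of $0$. At $R(\vartheta)\vartheta$, all the $\Gamma_v$ are nonpositive and at least one vanishes. For $u>0$, integration along the ray gives
$$-\Gamma_v(e^{-u}R\vartheta)\ge\omega_v\min\{u,1\},\qquad\max_v\Gamma_v(e^uR\vartheta)\ge\frac{D_i^2}{CK}\min\{u,1\}.$$
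The left sides are, respectively, the gap to $v$ inside the cell and the gap to $0$ outside it. For $u_0\le1$, the inner and outer layers $u\le u_0$ have volume at most $Cu_0$. This proves (b).

For (a), group the sites dyadically by $|v|\asymp t$. One group contributes at most $C\lambda t$ to the maximum, on a set of volume at most $C\lambda K/t$. Summing over the groups gives
$$C\lambda^2K\log(2\Lambda/D_i)\le C\lambda^2(\Lambda^{10/3}+1/D_i).\qquad∎$$

**Proof of Lemma 4.** Let $u$ be $f^z$ or $g-\bar g$. Since $u$ is $C$-Lipschitz, $|u(y)|>R$ implies $|u_{R/C}(y)|>R/2$. By (8), the spatial average of $\mathbb P(|u(y)|>R)$ is at most $CR^{-s}$. Hence
$$Y_R(y)=\operatorname{avg}_{B(y,2R)}(|u|-a_0R/4)^+\quad\text{satisfies}\quad\frac1n\int\mathbb EY_R\le CR^{1-s}.$$

Suppose that $R\ge2$ is dyadic and $\Lambda[u](y)>R$. Then $|u(x)|\ge a_0R'/2$ for some dyadic $R'\ge R$ and some $x\in B(y,R')$. By Lipschitz continuity, $Y_{R'}(y)\ge R'/C$. Thus
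$$1\{\Lambda[u](y)>R\}\le C\sum_{R'\ge R\text{ dyadic}}Y_{R'}(y)/R'.\tag{28}$$
Since $f^z$ is stationary and $g$ does not depend on $z$, it follows that
$$\int dz\int\chi_z(y)\,\mathbb P(\Lambda_z(y)>R)\,dy\le CnR^{-s}.$$
The same bound holds for the weighted sum over sites. Indeed, resampling $U_i$ makes $\Lambda_z$ independent of the original $U_i$, and changes it uniformly by at most $C$, by Lemma 2. This proves the first assertion.

In (10), the sites with $\Lambda_z(U_i)>r$ and their cells contribute at most $Cnr^{1-s}$ in expectation. The other bad sites contribute at most $Cnr(r^{-d}+N^de^{-\log^2N})$. Both bounds are $O(n\varepsilon^2)$, so we may include the left side of (10) in $\mathcal T$. Inequality (11) then follows from (9), since $G_z\ge a|x-y|/2$ for a long pair with $y$ in a good cell.

For (12), put
$$\kappa_z(y)=S^{-d}\sum_{i\text{ good},\,|U_i-y|\le3S}\big(\Lambda[f^z](U_i)^{10/3}+1/D_i\big).$$
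Compare each good site with its cell and use (28) for $u=f^z$. The first part of $\kappa_z(y)$ is then bounded by
$$C+C\sum_{R\ge2\text{ dyadic}}(R\wedge r)^{10/3}R^{-1}\operatorname{avg}_{B(y,4S)}Y_R.$$
This variable has bounded mean. By (8), its variance is at most $Cr^{14/3}S^{2-s}\le C\varepsilon^2$, since $s>23/3$.

The second part of $\kappa_z(y)$ is bounded by
$$S^{-d}\sum_{|U_i-y|\le3S}\Big(1+\sum_{j\ne i}\frac{1\{|U_i-U_j|\le1\}}{|U_i-U_j|}\Big).$$
This also has bounded mean. Its variance is at most $CS^{-d}\le C\varepsilon^2$, because terms with disjoint indices are independent and $|v|^{-2}$ is locally integrable.

For a large constant $K_0$, we conclude that $\mathbb E(\kappa_z(y)-K_0)^+\le C\varepsilon^2$. Include $\int dz\int\chi_z(\kappa_z-K_0)^+$ and $n\varepsilon^2$ in $\mathcal T$.

Use Lemma 3(a) on good cells and (9) on bad cells. For $0<\lambda\le a/2$,
$$\lambda m_z^\pi(y_0)\le P+C\lambda^2\kappa_z(y_0),\qquad P=S^{-d}\int_{y\in B(y_0,2S)}\big(G_z+C\Lambda_z(y)1_{\text{bad cells}}(y)\big)d\pi.$$
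Optimizing in $\lambda$ gives
$$h(m_z^\pi(y_0))\le CP+C(\kappa_z(y_0)-K_0)^+.$$
Multiplying by $\chi_z(y_0)$ and integrating proves (12). ∎

**Proof of Lemma 5.** For both choices of $u$, Lemma 2 gives
$$\mathbb E\|u\|_1\le Cn,\qquad\mathbb E\|u_R\|_1\le CnR^{1-s/2}\quad(1\le R\le L).$$
For $F_R(x)$, apply (8) to each $f^z$ with the kernel $\zeta_R(x-y)\chi_z(y)/\chi_z(x)$, and integrate against $\chi_z(x)dz$.

Let $R_*\in(L/2,L]$ be dyadic. Summing over dyadic $R$, we have
$$q-1=(q-\zeta_1*\zeta_1*q)+\sum_{1\le R<R_*}(\zeta_R+\zeta_{2R})*(q_R-q_{2R})+\zeta_{R_*}*(q_{R_*}-1).$$
Move the outer convolutions in the last two terms onto $u$, and use (5):
$$\mathbb E\sup_q\Big|\int u(q-1)\Big|\le Cn\Big(N^{-\beta}\sum_{R\ge1}R^{\beta+1-s/2}+L^{1-s/2}\Big)\le CnN^{-\beta}.$$
The last step holds because $\beta<2<s/2-1$ and $L^{1-s/2}\le\varepsilon^2$. ∎
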